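\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\fr}[1]{\langle #1\rangle}

\title{On the Resilience of the Multidimensional\\ Random Subset Sum Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Multidimensional Random Subset Sum Problem, the subset sums of $n$ independent standard normal vectors in $\R^d$ must approximate all of $[-1,1]^d$ up to error $\varepsilon$. Becchetti et al.\ showed that polynomially many samples suffice, and bounded the probability of failure. We ask how small that probability really is, and how much of the sample an adversary may delete.

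Let $d\le n^\beta$ for a fixed $\beta<2/3$, let $\varepsilon\le 1/4$, and suppose that $\ell=d\ln\frac1\varepsilon\le n$. We prove that, with high probability, \emph{every} part of the sample of size at least $C((d+\ln n)^{1/4}\sqrt n+\ell)$ approximates the translate of the cube centred at half its total sum. We construct examples showing that this size is optimal up to the constant $C=C(\beta)$. For the cube at the origin and $d\ge\ln n$, the largest part that fails has size $n/2+\Theta(\sqrt{dn}+\ell)$, and the whole sample fails with probability $2^{-n+\Theta(d^{1/4}\sqrt n+\ell)}$. For $d<\ln n$, these two upper bounds hold with $d^{1/4}$ and $\sqrt d$ replaced by the same powers of $\ln n$.
\end{abstract}

\section{Introduction}

In the \emph{Multidimensional Random Subset Sum Problem}, one draws independent standard normal vectors $X_1,\dots,X_n\in\R^d$ and asks which targets lie close to a subset sum. We say that $I\subseteq[n]$ \emph{$\varepsilon$-covers the cube at $y$} if, for every $z\in y+[-1,1]^d$, some $S\subseteq I$ satisfies
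\[
\Bigl\|z-\sum_{i\in S}X_i\Bigr\|_\infty\le\varepsilon .
\]
Extending a one-dimensional theorem of Lueker \cite{Lueker}, Becchetti, da Cunha, Clementi, d'Amore, Lesfari, Natale and Trevisan obtained the following result, which we state in a simplified form.

\begin{theorem}[Becchetti et al., \cite{Source}]\label{thm:source}
There is a constant $C$ such that, if $\varepsilon\le\frac14$ and $n\ge Cd^3\ln\frac1\varepsilon\ln\frac d\varepsilon$, then $[n]$ $\varepsilon$-covers the cube at the origin, except with probability at most $2^{-n/(Cd^2\ln(d/\varepsilon))}$.
\end{theorem}

Their application is a neural network model in which each sample is a gene. This suggests two questions. Does the approximation property survive when genes are silenced by someone who has seen the whole sample? And how unlikely is it that the property is missing in the first place? We answer both with upper and lower bounds.

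\paragraph{Standing assumptions.} Throughout, $\beta\in(0,\frac23)$ is fixed, $n$ is sufficiently large in terms of $\beta$, and
\begin{equation}\label{eq:standing}
1\le d\le n^\beta,\qquad 0<\varepsilon\le\tfrac14,\qquad \ell:=d\ln\tfrac1\varepsilon\le n,\qquad D:=d+\ln n .
\end{equation}
The constants $C,c>0$ depend only on $\beta$. ``With high probability'' means with probability $1-o(1)$ as $n\to\infty$, uniformly in $d$ and $\varepsilon$. For large $n$, the choice $\beta=\frac13$ already includes the range of Theorem~\ref{thm:source}.

The subset sums of $I$ are symmetric about the \emph{centre} $c_I=\frac12\sum_{i\in I}X_i$. Around this point, the approximation property is inherited by every moderately large part of the sample.

\begin{theorem}[Main Theorem]\label{thm:main}
Under \eqref{eq:standing}, with high probability:
\begin{enumerate}
\item[(i)] every $I\subseteq[n]$ with $|I|\ge C(D^{1/4}\sqrt n+\ell)$ $\varepsilon$-covers the cube at $c_I$;
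\item[(ii)] some $I\subseteq[n]$ with $|I|\ge c(D^{1/4}\sqrt n+\ell)$ does not.
\end{enumerate}
\end{theorem}

The transition is abrupt. All parts of size at least $2CD^{1/4}\sqrt n$ achieve error $\exp(-D^{1/4}\sqrt n/d)$, whereas our example of size $cD^{1/4}\sqrt n$ misses its own centre by $0.45$. The restriction on $\beta$ is necessary, since (i) is false for $\beta=\frac23$ (Remark~\ref{rem:beta}).

For the cube at the origin, an adversary can delete almost half of the sample without effect.

\begin{theorem}\label{thm:half}
Under \eqref{eq:standing}, with high probability every $I\subseteq[n]$ with $|I|\ge\frac n2+C(\sqrt{Dn}+\ell)$ $\varepsilon$-covers the cube at the origin. If moreover $d\ge\ln n$, then with high probability some $I$ with $|I|\ge\frac n2+c(\sqrt{Dn}+\ell)$ does not.
\end{theorem}

The same method shows how far the failure probability in Theorem~\ref{thm:source} can be lowered.

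\begin{theorem}\label{thm:fail}
Under \eqref{eq:standing}, the probability $P_{\rm fail}$ that $[n]$ does not $\varepsilon$-cover the cube at the origin satisfies
\[
2^{-n+c(d^{1/4}\sqrt n+\ell)}\le P_{\rm fail}\le 2^{-n+C(D^{1/4}\sqrt n+\ell)} .
\]
\end{theorem}

Thus $P_{\rm fail}=2^{-n+o(n)}$ whenever $\ell=o(n)$, and the leading exponent depends on neither the dimension nor the accuracy. The second-order terms match up to a constant for $d\ge\ln n$, and up to a factor $O((\ln n)^{1/4})$ otherwise. Unlike \cite{Source}, we do not prescribe the sizes of the approximating subsets.

\paragraph{Organisation of the paper.} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:overview} outlines the argument. Section~\ref{sec:prelim} isolates the properties of the sample that we need, and Section~\ref{sec:proof} proves the positive halves of the three theorems. Section~\ref{sec:nne} returns to the neural network model. The matching examples are in Section~\ref{sec:tight}. Standard tools and two deferred proofs are in the Appendix.

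\section{Related work}\label{sec:related}

In one dimension, the failure probability is known to decay exponentially in $n$, with a small or unspecified constant in the exponent. See \cite{Lueker,Revisit}, and the recent discrete version of Kumar and Natale \cite{KN}. In higher dimension, Borst, Dadush and Mikulincer \cite[Theorem 4]{BDM} treat log-concave samples with $n\ge\mathrm{poly}(d)$. They approximate a ball of targets up to error $e^{-\Omega(pn/d)}$ with failure probability $e^{-\Omega(pn)}$, where $p\le1/\mathrm{poly}(d)$. Turner, Meka and Rigollet \cite{TMR} determine the typical error at the single target $c_{[n]}$ for all $d=o(n)$. These results concern one fixed set of samples.

The closest predecessor of Theorem~\ref{thm:main} that we know is due to Conlon, Fox and Pham \cite[Lemma 2.8]{CFP}. They draw $O(\delta^{-1}\log x)$ random integers without small prime factors from $[x,2x)$. For fixed $\delta$ and $x\to\infty$, they show that the subset sums of every $\delta$-fraction of these integers contain a long interval. Our theorem deals with growing dimension and with polynomially small fractions, down to the size at which the statement becomes false.

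Square-root thresholds are classical when the ground set consists of all residues or all integers in a range \cite{EH,SV}; see \cite{CHMZ} for recent work on dense instances in several dimensions. In fixed dimension, the number of targets there is polynomial in the size of the chosen part. For our random ground set it can be exponential.

Our proof borrows several ideas. Fourier inversion was used for discrepancy problems in \cite{KLP,HR,FS,BDM}. We bound the set of bad frequencies through dissociated sets, as in Chang's lemma \cite{Chang}. We round one binary digit at a time, following Lov\'asz, Spencer and Vesztergombi \cite{LSV}. We also use Banaszczyk's theorem \cite{Ban}, the flatness theorem \cite{KL}, and a covering bound of Zhang \cite{Zhang}.

\section{Overview of the analysis}\label{sec:overview}

\subsection{Sources of difficulty}

A failure bound $e^{-O(m)}$ for one part of size $m=o(n)$ cannot pay for a union bound over $\binom nm$ parts. For the cube at the origin, even the optimal exponent in Theorem~\ref{thm:fail} would only handle parts of size above $0.77n$.

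Moreover, the worst parts behave quite differently from a fresh sample. Given a frequency $\xi$, the adversary can keep the $m$ samples for which $\xi\cdot X_i$ is closest to an integer. We call such a frequency a \emph{resonance}. When $m$ is near $\sqrt n$, almost all subset sums of this part lie close to a family of parallel hyperplanes. No local limit theorem holds for them, and the targets between the hyperplanes are reached only by atypical subsets.

\subsection{Our approach}

We first show that no part has many essentially different resonances. Given a part, we collect the integer vectors produced by its resonances into a lattice $\Lambda$ of bounded rank, discarding a few samples on the way.

We use Fourier inversion only at the target $0$, where the integrand is real and its absolute value is log-concave on each unit cell. This yields small integer relations $\sum x_iX_i\approx0$ with prescribed parities, provided that the parities are compatible with $\Lambda$. Starting from a fractional representation of an arbitrary target, we use these relations to remove its binary digits one at a time. The flatness theorem supplies a starting point for which every compatibility condition holds. The outcome is a deterministic rounding statement, Theorem~\ref{thm:round}, from which all three upper bounds follow.

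\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm and $y_+=\max(y,0)$. For $w\in\R^A$ with $A\subseteq[n]$, let $Xw=\sum_{i\in A}w_iX_i$. For $\xi\in\R^d$, let $X^\top\xi=(\xi\cdot X_i)_i$, restricted to the index set in use. The distance from $y\in\R$ to $\Z$ is $\fr y$, and $\fr v_A=(\sum_{i\in A}\fr{v_i}^2)^{1/2}$. A \emph{rounding} of $v$ is an integer vector $\lambda$ with $\|v-\lambda\|_\infty\le\frac12$.

With $F$ as in Theorem~\ref{thm:flat}, fix the constants
\[
\kappa=\frac{2-3\beta}{100},\qquad r=\Bigl\lceil\frac{110}\kappa\Bigr\rceil,\qquad L=320\sqrt r+8F(r),\qquad K=e^{60}\sqrt L .
\]
Put $h=n^\kappa$ and $b=3\sqrt D$. An index $i$ is \emph{short} if $|X_i|\le b$. By Gaussian concentration, this fails with probability at most $n^{-2}$. A \emph{level} is an integer $m$ with $KD^{1/4}\sqrt n\le m\le n$, and its \emph{precision} is
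\[
\sigma=\exp\bigl(-m/(10^5d)\bigr).
\]
Since $D\le2n^\beta$, every level satisfies
\begin{equation}\label{eq:room}
m\ge h^{25}b^2\ge h^{25}d .
\end{equation}
We use without comment that $h$ exceeds every fixed power of $\ln n$.

Let $\G_m$ be the event that every $A\subseteq[n]$ of size $m$ has the following properties.
\begin{itemize}
\item[(G1)] $\sum_{i\in A}(\xi\cdot X_i)^2\le h^2m|\xi|^2$ for all $\xi$.
\item[(G2)] The set $R(A)=\{\xi:|\xi|\le n^3/\sigma,\ \fr{X^\top\xi}_A\le\sqrt m/10\}$ can be covered by $n^{110}$ balls of radius $h$.
\item[(G3)] $\sum_{i\in A}\fr{\xi\cdot X_i}\ge L$ whenever $1/(2b)\le|\xi|\le n^3/\sigma$.
\end{itemize}
This event is invariant under changing the signs of individual samples. The next two lemmas are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:good}
For every level $m$, the event $\G_m$ fails with probability at most $e^{-100m}$.
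\end{lemma}

\begin{lemma}\label{lem:zono}
Assume $\G_m$, let $|A|\ge m$, and put $Z(A)=\{Xw:w\in[-1,1]^A\}$. Then $Z(A)$ contains the ball of radius $2bL$ about the origin. Moreover, for every set $I$ of short indices and every $w\in[-1,1]^I$, there is $x\in\{\pm1\}^I$ with $X(w-x)\in\frac1{16}Z(A)$.
\end{lemma}

Dilating frequencies makes (G2) more precise. Let $B_t(A)=\{\xi:|\xi|\le n^2/\sigma,\ \fr{X^\top\xi}_A\le t\}$.

\begin{lemma}\label{lem:few}
Assume $\G_m$ and let $|A|\ge m$. For $1\le t\le\sqrt m/10$, the set $B_t(A)$ can be covered by $n^{110}$ balls of radius $20ht/\sqrt m$. In particular, $B_{h^6}(A)$ contains at most $n^{110}$ points at pairwise distances at least $1/(4b)$.
\end{lemma}
\begin{proof}
We may assume $|A|=m$. The integer $q=\lfloor\sqrt m/(10t)\rfloor$ is at least $\sqrt m/(20t)$, and $qB_t(A)\subseteq R(A)$. Now apply (G2). For $t=h^6$, the balls have diameter less than $1/(4b)$ by \eqref{eq:room}.
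\end{proof}

\section{Proof of the main results}\label{sec:proof}

\begin{theorem}\label{thm:round}
Assume $\G_m$. Let $I$ be a set of short indices, and let $p\in[0,1]^I$ have at least $10m$ entries equal to $\frac12$. Then every $z$ with $|z-Xp|\le b$ is within Euclidean distance $2n\sigma$ of a subset sum of $I$.
\end{theorem}

Until this theorem is proved, we assume $\G_m$ and fix a set $S$ of $10m$ short indices.

\subsection{The lattice of resonances}

\begin{lemma}\label{lem:lattice}
There are a set $T\subseteq S$ with $|T|\ge9m$, an integer $0\le k\le110\log_2n$, and vectors $\lambda_1,\dots,\lambda_k\in\Z^T$ and $\xi_1,\dots,\xi_k\in\R^d$ with the following properties. Here $\Lambda$ is the lattice generated by the $\lambda_j$ and $U$ is its linear span.
\begin{itemize}
\item[(L1)] $\sigma|\xi_j|\le kh^4$ and $|\lambda_j-X^\top\xi_j|\le kh^4$ for every $j$.
\item[(L2)] $\dim U\le r$.
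\item[(L3)] If $v=X^\top\xi+u$ with $\sigma|\xi|\le h^4$, $u\in U$ and $\fr v_T\le h^4/2$, then every rounding of $v$ lies in $\Lambda$.
\item[(L4)] Every nonzero vector of $\Lambda$ has at least $h^9$ nonzero entries.
\item[(L5)] The entries of every vector of $\Lambda$ have an even sum.
\end{itemize}
\end{lemma}
\begin{proof}
We start with $T=S$ and $k=0$. Whenever indices are deleted from $T$, all vectors are restricted to what remains. Call $\xi$ an \emph{$a$-witness} for $y\in\R^T$ if
\[
\sigma|\xi|\le ah^4,\qquad |y-X^\top\xi|\le ah^4,\qquad \|y-X^\top\xi\|_\infty\le ah^{-2}.
\]
Witnesses can be added and scaled, and they survive deletions. We maintain three invariants:
\begin{itemize}
\item[(a)] $\xi_j$ is a $j$-witness for $\lambda_j$;
\item[(b)] every $u\in U$ is congruent modulo $\Lambda$ to a vector that has a $k$-witness;
\item[(c)] every nontrivial $\{0,\pm1\}$-combination of $\xi_1,\dots,\xi_k$ has norm at least $1/(4b)$.
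\end{itemize}
While $k\le110\log_2n$, we perform either of the following moves if possible.

\emph{Pruning.} If a nonzero vector of $\Lambda$ has fewer than $2h^9$ nonzero entries, delete its support. This preserves the invariants and lowers $\dim U$.

\emph{Extension.} Suppose that some $v=X^\top\xi+u$, with $\sigma|\xi|\le h^4$, $u\in U$ and $\fr v_T\le h^4$, has a rounding $\lambda\notin\Lambda$. After subtracting a vector of $\Lambda$ from $u$, $v$ and $\lambda$, we may assume by (b) that $u$ has a $k$-witness $\xi'$. Set $\lambda_{k+1}=\lambda$ and $\xi_{k+1}=\xi+\xi'$.

To check (c), suppose that $|\xi_{k+1}-\sum_{j\le k}s_j\xi_j|<1/(4b)$ with $s_j\in\{0,\pm1\}$. As all indices are short,
\begin{align*}
\Bigl\|\lambda-\sum_{j\le k}s_j\lambda_j\Bigr\|_\infty
&\le\|\lambda-v\|_\infty+\|u-X^\top\xi'\|_\infty+\frac14+\sum_{j\le k}\|X^\top\xi_j-\lambda_j\|_\infty\\
&\le\frac34+\frac{k+k^2}{h^2}<1 .
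\end{align*}
This forces $\lambda\in\Lambda$, a contradiction.

Now delete the at most $h^{12}$ indices with $|v_i-\lambda_i|>h^{-2}$. Then $\xi$ is a $1$-witness for $\lambda-u$, which gives (a). Modulo $\Z\lambda$, every vector in the new span has the form $u'+s(\lambda-u)$, with $s\in[0,1]$ and $u'$ in the old span. Applying the old invariant (b) to $u'$ gives the new one.

\emph{Termination.} There are no more prunings than extensions. Hence at most $k(h^{12}+2h^9)\le m/2$ indices are ever deleted. By (a) and (c), the $2^k$ subset sums of the $\xi_j$ are $1/(4b)$-separated points of $B_{h^6}(T)$. Lemma~\ref{lem:few} gives $k\le110\log_2n$ at all times. So the process ends because no move is possible.

\emph{Rank.} Suppose that $r$ of the $\lambda_j$ are linearly independent. A nontrivial integer combination of the corresponding $\xi_j$, with coefficients bounded by $h$, is an $hk^2$-witness for a nonzero integer vector. It therefore lies in $B_{h^6}(T)$ and has norm at least $(1-k^2/h)/b\ge1/(4b)$. Taking coefficients in $\{0,\dots,\lfloor h\rfloor\}$ gives more than $h^r\ge n^{110}$ separated points, contrary to Lemma~\ref{lem:few}. This proves (L2).

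\emph{Parity.} Modulo $2$, the vectors $((\lambda_j)_i)_{j\le k}$, for $i\in T$, span a space of dimension at most $r$. Their total sum is therefore the sum of at most $r$ of them. Deleting these indices gives (L5) and preserves (L1) and (L2). This last deletion lowers a support size by at most $r$, and lowers $\fr v_T$ by at most $\sqrt r$. Since no move was possible before it, (L3) and (L4) hold after it.
\end{proof}

Fix these objects. For $A\subseteq T$ and $t\ge h$, let
\[
\V_t(A)=\Bigl\{v=X^\top\xi+\sum_js_j\lambda_j\in\R^T:\ \sigma|\xi|\le t,\ s\in[0,1]^k,\ \fr v_A\le t\Bigr\}.
\]

\begin{lemma}\label{lem:count}
Let $A\subseteq T$ with $|A|\ge m$.
\begin{itemize}
\item[(i)] $\V_h(A)$ is a union of at most $e^h$ sets of Euclidean diameter at most $400h^3$.
\item[(ii)] For $t\ge h$, the restrictions to $A$ of the vectors in $\V_t(A)$ have at most $e^{4.5t^2}$ roundings in total.
\end{itemize}
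\end{lemma}
\begin{proof}
Write $v=X^\top\zeta+\sum_js_j(\lambda_j-X^\top\xi_j)$, where $\zeta=\xi+\sum_js_j\xi_j$. By (L1), $\sigma|\zeta|\le t+h^5$. Divide $[0,1]^k$ into $n^k$ boxes of side $1/n$. Within one box, the second term of $v$ varies by at most $k^2h^4/n\le1/100$ in Euclidean norm.

Suppose first that $t\le\sqrt m/30$. Two values of $\zeta$ that arise from the same box differ by an element of $B_{3t}(A)$. By Lemma~\ref{lem:few}, we can split $\V_t(A)$ into $n^{k+110}\le e^h$ pieces, in each of which $s$ stays in one box and $\zeta$ stays in a ball of radius $a=60ht/\sqrt m$. By (G1), the map $X^\top:\R^d\to\R^T$ has norm at most $h\sqrt{10m}$. Taking $t=h$ proves (i).

For (ii), we first split $\V_t(A)$ into at most $e^{t^2/10}$ sets of diameter at most $1/10$ in the maximum norm. It suffices, for each box, to cover the values of $X^\top\zeta$ by maximum-norm balls of radius $1/25$. If $t\le\sqrt m/30$, then by Claim~\ref{cl:cover} and \eqref{eq:room} each piece needs $(2n+1)^{(25ab)^2}=e^{o(t^2)}$ balls. If $t>\sqrt m/30$, cover the whole ball $|\zeta|\le2t/\sigma$ by Euclidean balls of radius $1/(25b)$. Their number is at most
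\[
(150bt/\sigma)^d=\exp\bigl(m/10^5+d\ln(150bt)\bigr)\le e^{t^2/20}.
\]
In both cases the total is at most $e^{t^2/10}$.

Fix a point $v^0$ in one of the resulting sets. In a coordinate with $\fr{v^0_i}<0.4$, all points of the set round to the same integer. At most $t^2/0.16$ coordinates of $A$ remain, and each allows two values. Finally, $e^{t^2/10}2^{t^2/0.16}\le e^{4.5t^2}$.
\end{proof}

Next we divide $T$ into three parts, none of which has additional resonances.

\begin{lemma}\label{lem:parts}
There is a partition $T=A_1\cup A_2\cup A_3$ into sets of size at least $m$ with the following property. If $v=X^\top\xi+u$ with $\sigma|\xi|\le h$ and $u\in U$, and if $\fr v_{A_a}\le h$ for some $a$, then $\fr v_T\le h^4/2$. In particular, every rounding of such a $v$ lies in $\Lambda$.
\end{lemma}
\begin{proof}
Assign the indices of $T$ independently and uniformly to six classes $A_a',A_a''$, for $a=1,2,3$, and put $A_a=A_a'\cup A_a''$. With probability $1-o(1)$, all six classes have size at least $m$.

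Fix $a$ and condition on $A_a'$, assuming $|A_a'|\ge m$. Choose a representative $v^0$ in each of the pieces of $\V_h(A_a')$ given by Lemma~\ref{lem:count}(i). Each index outside $A_a'$ belongs to $A_a''$ independently with probability $1/5$. If $\fr{v^0}_T\ge h^4/4$, then $\fr{v^0}^2_{A_a''}$ has mean at least $(h^8/16-h^2)/5\ge h^8/100$. By the Chernoff bound, $\fr{v^0}_{A_a''}\ge h^4/15$ except with probability $e^{-h^8/800}$. By a union bound, some partition satisfies this implication for all $a$ and all representatives.

Let $v$ be as in the statement. After reducing $u$ modulo $\Lambda$, we have $v\in\V_h(A_a')$. Its representative satisfies $\fr{v^0}_{A_a''}\le h+400h^3<h^4/15$. Hence $\fr v_T\le h^4/4+400h^3\le h^4/2$. The last assertion is (L3).
\end{proof}

\begin{corollary}\label{cor:A1}
Let $\Lambda_1$ and $U_1$ be the restrictions of $\Lambda$ and $U$ to $A_1$. Then $\Lambda_1=U_1\cap\Z^{A_1}$, and every nonzero vector of $\Lambda_1$ has more than $h$ nonzero entries.
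\end{corollary}
\begin{proof}
We use Lemma~\ref{lem:parts} with $\xi=0$. If $u\in U$ is integral on $A_1$, then a rounding of $u$ lies in $\Lambda$ and agrees with $u$ on $A_1$. If a nonzero $\lambda\in\Lambda$ had at most $h$ nonzero entries in $A_1$, we would have $\fr{s\lambda}_T^2\le h^8/4$ for all real $s$. By (L4), however, the average of this quantity over $s\in[0,1]$ is at least $h^9/12$.
\end{proof}

\subsection{Relations with prescribed parities}

\begin{lemma}\label{lem:fourier}
Let $\nu\in\{0,1,2\}^T$ be positive on all of $A_a$ for some $a$, and suppose that $\nu\cdot\lambda$ is even for every $\lambda\in\Lambda$. Then there is $x\in\Z^T$ with
\[
|x_i|\le\nu_i\ \text{ for all }i,\qquad x\equiv\nu\pmod2,\qquad x\perp\Lambda,\qquad |Xx|\le n\sigma .
\]
\end{lemma}
\begin{proof}
We work on the support $A$ of $\nu$, and write $\Lambda'$ and $U'$ for the restrictions of $\Lambda$ and $U$ to $A$. Let $x_i$ be a sum of $\nu_i$ random signs, all signs being independent. Let $\xi\sim\mathcal N(0,(\pi\sigma)^{-2}I_d)$ and let $u$ be uniform on the torus $U'/\Lambda'$, independently. Since $x\cdot\lambda$ is even for $\lambda\in\Lambda'$, the map $u\mapsto e^{\pi\mathrm i\,u\cdot x}$ is a character of this torus. It is trivial exactly when $x\perp\Lambda'$. Computing $\E\,e^{\pi\mathrm i(X^\top\xi+u)\cdot x}$ in two orders gives
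\begin{equation}\label{eq:inv}
Q:=\E_x\Bigl[e^{-|Xx|^2/(2\sigma^2)}\mathbf 1_{x\perp\Lambda'}\Bigr]
=\E_{\xi,u}\prod_{i\in A}\cos^{\nu_i}\bigl(\pi(X^\top\xi+u)_i\bigr).
\end{equation}

Let $g(\theta)=\prod_{i\in A}\cos^{\nu_i}(\pi\theta_i)$ on $(-\frac12,\frac12)^A$, and $g=0$ elsewhere. For $\lambda\in\Z^A$ put
\[
J_\lambda=\int_{U'}\E_\xi\,g(X^\top\xi+u-\lambda)\,\mathrm du ,
\]
where Haar measure on $U'$ is normalised so that $U'/\Lambda'$ has measure one. The number $J_\lambda$ depends only on $\lambda$ modulo $\Lambda'$. Splitting $\R^A$ into unit cells, we obtain
\[
Q=\sum_{\lambda\in\Z^A/\Lambda'}(-1)^{\nu\cdot\lambda}J_\lambda .
\]
The same sum without signs is the expectation of $\prod|\cos|^{\nu_i}$, which is at least that of $\prod\cos^2$. Apply \eqref{eq:inv} with all exponents equal to $2$, and keep only the outcome $x=0$. This gives
\begin{equation}\label{eq:mass}
\sum_{\lambda\in\Z^A/\Lambda'}J_\lambda\ge2^{-n}.
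\end{equation}

We now show that $J_0$ dominates. Define
\[
\rho(\lambda)^2=\inf\bigl\{\sigma^2|\xi|^2+|v-\lambda|^2:\ v=X^\top\xi+u,\ \xi\in\R^d,\ u\in U',\ \|v-\lambda\|_\infty<\tfrac12\bigr\}.
\]
If this set is empty, then $J_\lambda=0$. Up to a factor independent of $\lambda$, the number $J_\lambda$ is the integral of $G(\eta,\theta)=e^{-\pi^2|\eta|^2/2}g(\theta)$ over $W-(0,\lambda)$, where $W$ is the linear space $\{(\sigma\xi,X^\top\xi+u)\}$. Since $(\ln\cos\pi y)''\le-\pi^2$ on $(-\frac12,\frac12)$ and $\nu_i\ge1$ on $A$, Claim~\ref{cl:cell} applies. It yields
\[
J_\lambda\le e^{-\pi^2\rho(\lambda)^2/2}J_0 .
\]
Lift $u$ from $U'$ to $U$. Lemma~\ref{lem:parts} then shows that $\rho(\lambda)\ge h$ for $\lambda\notin\Lambda'$. Lemma~\ref{lem:count}(ii) shows that, for $t\ge h$, at most $e^{4.5t^2}$ classes have $\rho(\lambda)<t$. As $\pi^2/2>4.9$, the nonzero classes contribute at most
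\[
J_0\sum_{j\ge\lfloor h^2\rfloor}e^{4.5(j+1)-4.9j}\le J_0/2
\]
in absolute value. Together with \eqref{eq:mass}, this gives $Q\ge J_0/2\ge2^{-n}/3$. Some outcome $x\perp\Lambda'$ therefore has $|Xx|^2\le2\sigma^2\ln(3\cdot2^n)\le n^2\sigma^2$. Extend it by zero to $T$.
\end{proof}

\subsection{Rounding}

\begin{lemma}\label{lem:absorb}
For every $y\in\frac18Z(A_1)$ there is $x\in\{\pm1\}^T$ with $|Xx-y|\le(2n+2)\sigma$.
\end{lemma}
\begin{proof}
\emph{Step 1: a compatible starting point.} Write $y=Xw^0$ with $w^0\in[-\frac18,\frac18]^{A_1}$. Consider the symmetric convex body $\mathcal K=\{w\in[-\frac18,\frac18]^{A_1}:|Xw|\le\sigma\}$. For nonzero $\lambda\in\Lambda_1$, the minimax theorem gives
\[
\max_{w\in\mathcal K}\lambda\cdot w=\inf_\xi\Bigl(\tfrac18\|\lambda-X^\top\xi\|_1+\sigma|\xi|\Bigr).
\]
If $|\xi|<1/(2b)$, all entries of $X^\top\xi$ are smaller than $\frac12$ in absolute value, so the bracket is at least $h/16$ by Corollary~\ref{cor:A1}. If $1/(2b)\le|\xi|\le n^3/\sigma$, it is at least $L/8$ by (G3). Otherwise it is at least $n^3$. The maximum is thus at least $L/8>F(r)$.

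Let the rows of $M$ form a basis of $\Lambda_1$. The body $\frac12M(w^0+\mathcal K)$ has width greater than $F(r)$ in every nonzero integer direction, so it contains an integer point by Theorem~\ref{thm:flat}. We obtain $w\in[-\frac14,\frac14]^{A_1}$, extended by zero to $T$, with $|Xw-y|\le\sigma$ and
\begin{equation}\label{eq:even}
w\cdot\lambda\in2\Z\qquad\text{for all }\lambda\in\Lambda .
\end{equation}
(If $\Lambda_1=\{0\}$, take $w=w^0$.)

\emph{Step 2: dyadic entries.} By Corollary~\ref{cor:A1}, $\Lambda_1$ is a direct summand of $\Z^{A_1}$. The homomorphism $\lambda\mapsto w\cdot\lambda$ from $\Lambda_1$ to $\Z$ therefore extends to $\Z^{A_1}$, which means that $w+U_1^\perp$ contains an integer point. Since $U_1^\perp$ has an integer basis, dyadic points are dense in $w+U_1^\perp$. We may thus assume that $w$ is dyadic, is supported on $A_1$, and satisfies \eqref{eq:even}, $\|w\|_\infty<\frac12$ and $|Xw-y|\le2\sigma$.

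\emph{Step 3: removing the digits.} Every update below is orthogonal to $\Lambda$, so \eqref{eq:even} persists.

Suppose that $2^jw$ is integral, with $j\ge2$. Let $\nu_i\in\{1,2\}$ have the parity of $2^jw_i$ for $i\in A_1$, and let $\nu_i=0$ elsewhere. By \eqref{eq:even}, Lemma~\ref{lem:fourier} applies and provides $x$. Replace $w$ by $w+2^{-j}x$, so that $2^{j-1}w$ is integral. Repeat until $2w$ is integral. Each entry moves by less than $\sum_{j\ge2}2^{1-j}=1$ in total. Hence $\|w\|_\infty<\frac32$, and so $w\in\{0,\pm\frac12,\pm1\}^T$. It is still supported on $A_1$.

Next let $\nu_i=1$ where $w_i=\pm\frac12$, let $\nu_i=2$ on $A_2$, and let $\nu_i=0$ elsewhere. Then $\nu\equiv2w\pmod2$, so Lemma~\ref{lem:fourier} applies again. Replacing $w$ by $w+x/2$ gives a vector in $\{0,\pm1\}^T$ that vanishes on $A_3$.

Finally let $\nu_i=1-|w_i|$. By (L5) and \eqref{eq:even}, Lemma~\ref{lem:fourier} applies once more, and $w+x\in\{\pm1\}^T$. All the updates together change $Xw$ by at most $\sum_{j\ge0}2^{-j}n\sigma=2n\sigma$.
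\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Put $w=2p-\mathbf 1$, and let $S$ consist of $10m$ indices where $w$ vanishes. Construct $T$ and $A_1$ as above. By Lemma~\ref{lem:zono}, there is $x'\in\{\pm1\}^{I\setminus T}$ with $Xw-Xx'\in\frac1{16}Z(A_1)$, and also $2(z-Xp)\in\frac1{16}Z(A_1)$. Apply Lemma~\ref{lem:absorb} to the sum of these two vectors. This extends $x'$ to $x\in\{\pm1\}^I$ with
\[
|Xx-Xw-2(z-Xp)|\le(2n+2)\sigma .
\]
The left side equals $2\,|\sum_{i:x_i=1}X_i-z|$.
\end{proof}

\subsection{The three upper bounds}

Let $m_0=\lceil KD^{1/4}\sqrt n+2\cdot10^5\ell\rceil$. We may assume $11m_0\le n$, since otherwise all three upper bounds are vacuous for large $C$. By \eqref{eq:room}, every level $m\ge m_0$ satisfies $2n\sigma\le\sqrt\sigma\le\varepsilon$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
With high probability, $\G_{m_0}$ holds and all indices are short. For $|I|\ge10m_0$, apply Theorem~\ref{thm:round} with all entries of $p$ equal to $\frac12$.
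\end{proof}

To reach the origin, we measure how far $I$ is from lying in a half-space by
\[
\Delta(I)=\min_{\xi\in\R^d}\Bigl(|\xi|+\sum_{i\in I}(1+\xi\cdot X_i)_+\Bigr)\le|I| .
\]

\begin{lemma}\label{lem:depth}
Assume $\G_m$ for a level $m\ge m_0$. If $I$ consists of short indices and $\Delta(I)\ge11m$, then $I$ $\varepsilon$-covers the cube at the origin.
\end{lemma}
\begin{proof}
By the minimax theorem, $\Delta(I)=\max\{\sum_ip_i:p\in[0,1]^I,\ |Xp|\le1\}$. Fix the value of $Xp$ at an optimum, and choose an optimal vertex of the resulting linear program. It has at most $d$ fractional entries, and hence at least $11m-d\ge10m$ entries equal to $1$. Apply Theorem~\ref{thm:round} to $p/2$, noting that $\sqrt d+\frac12\le b$.
\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:half}]
With high probability, $\G_{m_0}$ holds, all indices are short, and no half-space $\{y:\xi\cdot y<0\}$ contains more than $n/2+O(\sqrt{Dn})$ samples (Appendix~\ref{app:tools}). Each sample outside this half-space contributes at least $1$ to the sum defining $\Delta(I)$. Hence $\Delta(I)\ge|I|-n/2-O(\sqrt{Dn})$ for all $I$, and Lemma~\ref{lem:depth} applies.
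\end{proof}

For Theorem~\ref{thm:fail} we cannot simply discard the event that $\G_{m_0}$ fails, because our bound on its probability may be much larger than $2^{-n}$. We use its invariance under sign changes instead. Let $I_0$ be the set of short indices.

\begin{lemma}\label{lem:signs}
If $s\le2n$ and the event $\mathcal E$ is invariant under changing the signs of individual samples, then
\[
\Pr[\Delta(I_0)<s,\ \mathcal E]\le2^{-n}e^{2s+m_0}\Pr[\mathcal E]^{1/2}.
\]
\end{lemma}
\begin{proof}
Take a $1/(nb)$-net of the ball of radius $2n$, with at most $(6n^2b)^d\le e^{m_0/2}$ points. If $\Delta(I_0)<s$, then some net point $\xi$ has $\sum_{i\in I_0}(1+\xi\cdot X_i)_+\le s+1$. Therefore
\[
\mathbf 1_{\Delta(I_0)<s}\le e^{2s+2}\sum_\xi\prod_{i\in I_0}e^{-2(1+\xi\cdot X_i)_+}.
\]
Let $\phi(a)=e^{-2(1+a)_+}+e^{-2(1-a)_+}$. Averaging over all sign changes leaves $\mathcal E$ and $I_0$ fixed. It turns each product into $2^{-n}\prod_{i\le n}\psi_i$, where $\psi_i=\phi(\xi\cdot X_i)$ if $i$ is short and $\psi_i=2$ otherwise.

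We have $\phi(a)=2e^{-2}\cosh2a$ on $[0,1]$ and $\phi(a)=1+e^{-2-2a}$ on $[1,\infty)$. So $\phi^2-1$ changes sign exactly once on $[0,\infty)$, from negative to positive. Its integral is negative, because $\int_0^1\phi^2<0.3$ and $\int_1^\infty(\phi^2-1)<0.02$. For $\xi\ne0$ the density of $|\xi\cdot X_i|$ is non-increasing, so $\E\,\phi(\xi\cdot X_i)^2\le1$. This also holds for $\xi=0$. Hence $\E\prod_i\psi_i^2\le(1+4n^{-2})^n\le2$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fail}]
Put $m_j=2^jm_0$, and suppose that $[n]$ does not $\varepsilon$-cover the cube at the origin. Either $\Delta(I_0)<11m_0$, or $11m_j\le\Delta(I_0)<22m_j$ for some $j\ge0$. In the latter case $11m_j\le n$, and $\G_{m_j}$ fails by Lemma~\ref{lem:depth}. Lemmas~\ref{lem:good} and~\ref{lem:signs} give
\[
P_{\rm fail}\le2^{-n}\Bigl(e^{23m_0}+\sum_{j\ge0}e^{45m_j-50m_j}\Bigr)\le2^{-n+1}e^{23m_0}.\qedhere
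\]
\end{proof}

\section{Application to Neural Net Evolution}\label{sec:nne}

Consider the Gaussian variant, studied in \cite{Source}, of the Neural Net Evolution model \cite{NNE}. A network has $d$ weights in total, and each of $n$ genes carries an independent standard normal vector in $\R^d$. The weights of a genotype are the sum of the vectors of its active genes. Call a set of genes \emph{$\varepsilon$-universal} if genotypes that use only these genes approximate, weight by weight, every network with weights in $[-1,1]$ up to error $\varepsilon$.

\begin{corollary}
Assume \eqref{eq:standing} and $\ell=o(n)$, and fix $\delta>0$. The full set of genes fails to be $\varepsilon$-universal with probability $2^{-n+o(n)}$. With high probability, it stays $\varepsilon$-universal after the removal of any $(\frac12-\delta)n$ genes. On the other hand, universality can always be destroyed by removing at most $n/2$ genes.
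\end{corollary}
\begin{proof}
The first two statements follow from Theorems~\ref{thm:fail} and~\ref{thm:half}. For the third, fix one weight and remove the genes whose effect on it has the less frequent sign.
\end{proof}

\section{Tightness of the bounds}\label{sec:tight}

The example for the Main Theorem consists of one long sample together with many samples that are almost orthogonal to it.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Comparing volumes, a set $I$ that $\varepsilon$-covers a cube has $2^{|I|}\ge\varepsilon^{-d}=e^\ell$. So every set of size $\lfloor\ell\rfloor$ fails. It remains to find a failing set of size $\Omega(D^{1/4}\sqrt n)$.

Let $X_j$ be the longest of the first $\lfloor n/2\rfloor$ samples. With high probability $|X_j|^2\ge\max(d,\ln n)\ge D/2$. Put $\omega=X_j/|X_j|$ and $\tau=D^{1/4}/(4\sqrt n)$, and let
\[
I'=\{i>n/2:|\omega\cdot X_i|\le\tau\},\qquad I=I'\cup\{j\}.
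\]
The size of $I'$ is binomial with mean $(1+o(1))n\tau/\sqrt{2\pi}$. With high probability it lies between $n\tau/4$ and $n\tau$, and then
\[
\sum_{i\in I'}|\omega\cdot X_i|\le n\tau^2=\sqrt D/16\le|X_j|/10 .
\]
Every subset sum $y$ of $I$ has the form $c_I+\frac12\sum_{i\in I}\pm X_i$. Hence $|\omega\cdot(y-c_I)|\ge0.45|X_j|\ge0.45\sqrt d$, and so $\|y-c_I\|_\infty\ge0.45$.
\end{proof}

For the origin, we use samples that lie almost entirely on one side of a hyperplane. Let
\[
g_i=d^{-1/2}\,\mathbf 1\cdot X_i,\qquad s=\max\bigl(d^{1/4}\sqrt n/2,\ \ell/10\bigr),\qquad \tau=s/n\le1 .
\]
The $g_i$ are standard normal, so $\Pr[g_i\le\tau]\ge\frac12+\frac\tau5$.

\begin{lemma}\label{lem:side}
Fix $I\subseteq[n]$ and condition on $g_i\le\tau$ for all $i\in I$. Then $I$ $\varepsilon$-covers the cube at the origin with probability at most $\frac12$. If $s=\ell/10$, this probability is $o(1)$.
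\end{lemma}
\begin{proof}
Conditionally, the $g_i$ with $i\in I$ are independent and have densities at most $0.8$.

Suppose that $s=d^{1/4}\sqrt n/2$. Then $\E\sum_{i\in I}(g_i)_+\le0.4n\tau^2=0.1\sqrt d$. Approximating the corner $\mathbf 1$ requires this sum to be at least $\frac34\sqrt d$, so Markov's inequality applies.

Suppose that $s=\ell/10$. Then $\ln\frac1\varepsilon\ge5\sqrt n/d^{3/4}\to\infty$. Approximating all of $[\frac12,1]^d$ requires at least $(4\varepsilon)^{-d}\ge e^{\ell/2}$ subsets $S\subseteq I$ with $\sum_{i\in S}g_i\ge0$. The number of such subsets is at most $\prod_{i\in I}(1+e^{g_i/\tau})$, whose expectation is at most $(1+0.8e\tau)^n\le e^{0.22\ell}$. Markov's inequality applies again.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fail}]
By Lemma~\ref{lem:side} with $I=[n]$,
\[
P_{\rm fail}\ge\tfrac12\bigl(\tfrac12+\tfrac\tau5\bigr)^n\ge2^{-n+0.4s-1}.\qedhere
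\]
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:half}]
Here $d\to\infty$ and $D\le2d$. If $\ell\ge5\sqrt{dn}$, then $s=\ell/10$ and $s/\sqrt n\to\infty$. With high probability, the set $\{i:g_i\le\tau\}$ has at least $n/2+s/10$ elements and, by Lemma~\ref{lem:side}, does not cover the cube.

Otherwise it suffices to find a failing set of size $n/2+\Omega(\sqrt{dn})$. Let $\bar X$ be the sample mean, and put $\omega=\bar X/|\bar X|$. The mean is independent of the residuals $X_i-\bar X$. Hence $(\omega\cdot X_i)_i$ is distributed as $(|\bar X|+\gamma_i-\bar\gamma)_i$, where the $\gamma_i$ are fresh independent standard normal variables with mean $\bar\gamma$. With high probability, $|\bar X|-\bar\gamma\ge\frac12\sqrt{d/n}$ and at least $n/2+\sqrt{dn}/20$ of the $\gamma_i$ exceed $-\frac12\sqrt{d/n}$. So $I=\{i:\omega\cdot X_i\ge0\}$ is at least this large. Its subset sums are at maximum-norm distance at least $1$ from a corner $z$ with $\omega\cdot z=-\|\omega\|_1$.
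\end{proof}

\begin{remark}\label{rem:beta}
Theorem~\ref{thm:main}(i) is false for $d=\lfloor n^{2/3}\rfloor$ and $\varepsilon=\frac14$, whatever the constant $C$. Indeed, it would then apply to a fixed set $I$ with $|I|=\Theta(d)$. For each subset sum $y$ of this set, $y-c_I$ has law $\mathcal N(0,\frac{|I|}4I_d)$. So $c_I$ is approximated with probability at most $2^{|I|}|I|^{-d/2}=o(1)$.
\end{remark}

\appendix
\section{Tools}\label{app:tools}

\subsection{Known results}

We use three standard estimates, for which see \cite{HDP}. For $\eta\le a$, every subset of a ball of radius $a$ in $\R^d$ contains an $\eta$-net of itself with at most $(3a/\eta)^d$ points. A $d\times m$ standard Gaussian matrix has operator norm above $\sqrt m+\sqrt d+t$ with probability at most $e^{-t^2/2}$. Finally, by the Vapnik--Chervonenkis and bounded differences inequalities, with high probability the number of samples in every half-space is within $O(\sqrt{dn}+\sqrt{n\ln n})$ of its expectation.

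\begin{theorem}[Flatness theorem, see \cite{KL}]\label{thm:flat}
For every $r$ there is $F(r)>0$ with the following property. If $\mathcal K\subseteq\R^s$ is a convex body, $s\le r$, and $\max_{y\in\mathcal K}a\cdot y-\min_{y\in\mathcal K}a\cdot y>F(r)$ for all nonzero $a\in\Z^s$, then $\mathcal K$ contains an integer point.
\end{theorem}

\begin{theorem}[Banaszczyk, \cite{Ban}]\label{thm:ban}
If a convex body $\mathcal K\subseteq\R^d$ has standard Gaussian measure at least $\frac12$, then every finite family of vectors of norm at most $b$ has a signed sum in $5b\mathcal K$.
\end{theorem}

\begin{theorem}[Lov\'asz, Spencer and Vesztergombi, \cite{LSV}]\label{thm:lsv}
Let $\mathcal K$ be a symmetric convex body, and suppose that every subfamily of $(v_i)_{i\in I}$ has a signed sum in $\mathcal K$. Then for every $w\in[-1,1]^I$ there is $x\in\{\pm1\}^I$ with $\sum_i(w_i-x_i)v_i\in2\mathcal K$.
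\end{theorem}

\subsection{Claims}

\begin{claim}[cf.\ \cite{Zhang}]\label{cl:cover}
Let $T$ consist of short indices, and let $\eta>0$. The image under $X^\top:\R^d\to\R^T$ of a ball of radius $a$ can be covered by $(2n+1)^{(ab/\eta)^2}$ maximum-norm balls of radius $\eta$.
\end{claim}
\begin{proof}
Given $\zeta$ in the ball, start with $\zeta'$ at its centre. While some $i\in T$ has $|(\zeta-\zeta')\cdot X_i|>\eta$, add $\pm\eta X_i/b^2$ to $\zeta'$, using the sign of this inner product. Each step lowers $|\zeta-\zeta'|^2$ by at least $\eta^2/b^2$. So there are at most $(ab/\eta)^2$ steps, each described by an index and a sign.
\end{proof}

\begin{claim}\label{cl:cell}
Let $G(y)=H(y)e^{-\pi^2|y|^2/2}$, where $H\ge0$ is bounded, even and log-concave. Let $W$ be a linear subspace, and let $\rho$ be the distance from the origin to $E=(W+y_0)\cap\{G>0\}$, assumed nonempty. Then
\[
\int_{W+y_0}G\le e^{-\pi^2\rho^2/2}\int_WG .
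\]
\end{claim}
\begin{proof}
The set $E$ is convex. Let $p$ be the point of its closure nearest to the origin. If $p+w\in E$, then $p\cdot w\ge0$, and so $|p+w|^2\ge\rho^2+|w|^2$. Therefore
\[
\int_{W+y_0}G\le e^{-\pi^2\rho^2/2}\,\Psi(p),\qquad\text{where}\quad\Psi(y)=\int_WH(y+w)e^{-\pi^2|w|^2/2}\,\mathrm dw .
\]
The function $\Psi$ is even, and it is log-concave by Pr\'ekopa's theorem on marginals \cite{Prekopa}. Hence $\Psi(p)\le\Psi(0)=\int_WG$.
\end{proof}

\section{Proofs omitted}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:good}}

By a union bound over $A$, property (G1) fails with probability at most $n^me^{-(h-2)^2m/2}\le n^{-m}$.

Choose an $n^{-2}$-net $\mathcal M$ inside the shell $\{1/(2b)\le|\xi|\le n^3/\sigma\}$. By \eqref{eq:room}, we may take $|\mathcal M|\le(3n^5/\sigma)^d\le e^{m/10}$. Under (G1), moving $\xi$ to its nearest net point changes $(\xi\cdot X_i)_{i\in A}$ by at most $hm/n^2=o(1)$ in the $\ell_1$ norm. We now bound the probability that (G1) holds and one of the other properties fails.

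\paragraph{Property (G2).} Let $q=\lceil100\ln n\rceil$. Greedily choose points of $R(A)$, each at distance more than $h$ from all $\{0,\pm1\}$-combinations of the previous ones, including $0$. If fewer than $q$ points can be chosen, then $R(A)$ is covered by $3^{q-1}\le n^{110}$ balls of radius $h$. Otherwise, moving the first $q$ points to the net gives $\xi_1,\dots,\xi_q\in\mathcal M$ whose nontrivial $\{0,\pm1\}$-combinations all have norm at least $h/2$. Since $\cos2\pi y\ge1-2\pi^2\fr y^2$, they also satisfy
\begin{equation}\label{eq:chang}
\sum_{i\in A}\sum_{j\le q}\cos(2\pi\xi_j\cdot X_i)\ge\theta qm,\qquad\theta=0.8 .
\end{equation}

Fix a set $A$ and a sequence in $\mathcal M$ with this separation property. For $|y|\le1$, convexity gives $e^{\theta y}\le e^{\theta^2/2}(1+y\tanh\theta)$. Expanding the cosines into exponentials and using $\E\,e^{2\pi\mathrm i\,\zeta\cdot X_i}=e^{-2\pi^2|\zeta|^2}$, we get
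\[
\E\prod_{j\le q}\bigl(1+\tanh\theta\,\cos(2\pi\xi_j\cdot X_i)\bigr)\le1+3^qe^{-\pi^2h^2/2}\le2 .
\]
By the exponential Markov inequality, \eqref{eq:chang} has probability at most $2^me^{-\theta^2qm/2}$. The union bound over $A$ and the sequence gives $n^me^{qm/10}2^me^{-0.32qm}\le n^{-m}$.

\paragraph{Property (G3).} If it fails, then $\sum_{i\in A}\fr{\xi\cdot X_i}\le2L$ for some $\xi\in\mathcal M$. The density of $\xi\cdot X_i$ is unimodal and at most $b$, so the density of $\fr{\xi\cdot X_i}$ is at most $2(1+b)\le4b$. For fixed $A$ and $\xi$, the probability is therefore at most $(8bL)^m/m!$. The union bound gives
\[
\Bigl(\frac{en}m\Bigr)^me^{m/10}\Bigl(\frac{8ebL}m\Bigr)^m\le\Bigl(\frac{200L\,n\sqrt D}{m^2}\Bigr)^m\le\Bigl(\frac{200L}{K^2}\Bigr)^m\le e^{-101m}.
\]
The three bounds add up to at most $e^{-100m}$.\qed

\subsection{Proof of Lemma~\ref{lem:zono}}

We may assume $|A|=m$. Write $Z=Z(A)$. Its support function is $\sum_{i\in A}|\xi\cdot X_i|$, which by (G3) is at least $L$ when $|\xi|=1/(2b)$. This proves the first assertion. It also shows that the polar body $Z^\circ$ lies in the ball of radius $1/(2bL)$. Since $\fr y^2\le|y|/2$, we have $\frac m{50}Z^\circ\subseteq R(A)$.

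Suppose that $Z^\circ$ contained points $\xi_1,\dots,\xi_r$, each at distance more than $h^3/m$ from the span of the previous ones. The points
\[
\frac m{50rh}\sum_{j\le r}a_j\xi_j,\qquad a_j\in\{0,\dots,\lfloor h\rfloor\},
\]
would lie in $R(A)$, at pairwise distances more than $h^2/(50r)>2h$. There are more than $h^r\ge n^{110}$ of them, which contradicts (G2). So $Z^\circ$ lies within distance $h^3/m$ of a subspace of dimension less than $r$.

Let $\Gamma$ be an independent standard normal vector in $\R^d$. Splitting each $\xi\in Z^\circ$ along this subspace and its complement, and using \eqref{eq:room}, we get
\[
\E\max_{\xi\in Z^\circ}\xi\cdot\Gamma\le\frac{\sqrt r}{2bL}+\frac{h^3\sqrt d}m\le\frac{\sqrt r}{bL}.
\]
By Markov's inequality, $\frac{2\sqrt r}{bL}Z$ has Gaussian measure at least $\frac12$. Theorems~\ref{thm:ban} and~\ref{thm:lsv} now provide $x\in\{\pm1\}^I$ with $X(w-x)\in\frac{20\sqrt r}LZ\subseteq\frac1{16}Z$.\qed

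\end{document}
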